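# Exact limits of late fusion in sparse mixtures of multilayer stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion clusters each view separately and builds a consensus from the resulting partitions. We determine how accurate it can be when the views follow a mixture of multilayer Stochastic Block Models (SBM) on $N$ nodes, with bounded average degrees, positive connectivities, and fixed numbers of clusters and views. Whatever its computing time, a procedure whose partitions have $N^{o(1)}$ clusters cannot asymptotically beat the Bayes error of a one-node experiment built from the posterior marginals of the separate views. We also find, for every $R\ge0$, the largest information about the labels that a summary of entropy $RN\log N$ can retain from a view. An optimal summary consists of the marginals and of at most about $RN$ edges, those whose endpoints are the most dependent. Both limits are attained when the parameters and the components of the views are known and a vanishing fraction of the labels is revealed. The impossibility statements need none of this help. For views that merge many equal clusters into two halves, we deduce the sharp number of views required by late fusion.

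## 1 Introduction

A population is often observed through several networks, each of which resolves only part of its group structure. These *views* can be analysed jointly. They can also be clustered one at a time, after which the partitions are reconciled. The second strategy, *late fusion*, lets each view have its own algorithm and leaves the raw data where they are.

De Santiago, Szafranski and Ambroise (2024) introduced the mimi-SBM for the reconciliation step. In this model one partition of the individuals traverses all views, and the views are grouped into components that share a connectivity matrix. Their work starts from the premise that late fusion suits clustering. This raises a prior question: what is lost when a view is replaced by a partition, and which partition loses least?

The question cannot be settled by analysing one algorithm. A partition need not estimate anything. With $\log N$ clusters, it can encode many posterior samples, eigenvectors or optimal cuts at once, and a lower bound has to cover all such encodings.

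**Contribution.** We take the layers of a sparse mimi-SBM as the raw views, and optimize over every way of summarizing and combining them. The parameters are fixed and all connectivities are positive. No symmetry, assortativity or condition on the signal strength is imposed.

- Theorem 2 gives the optimal misclassification rate of late fusion from partitions with $N^{o(1)}$ clusters. It is approached by grouping the nodes of each view according to their posterior marginals, then multiplying these marginals node by node.
- Theorem 3 gives the whole trade-off between the size of a summary, on the scale $N\log N$, and the information it retains. Below that scale, only the information in the marginals survives. On that scale, the rest is recovered one edge at a time, at a cost of $\log N$ per edge.

The procedures attaining these limits use the parameters, the components of the views, and a vanishing fraction of revealed labels. We do not claim that they run in polynomial time.

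**Organization of the paper.** Section 2 reviews earlier work. Section 3 describes the model, and Sections 4 and 5 state the two theorems. Section 6 applies them to views that merge clusters. The main proofs are in the appendices.

## 2 Background

### 2.1 Consensus clustering

Consensus methods combine partitions through co-membership frequencies (Strehl and Ghosh, 2002; Monti et al., 2003), latent class models (Topchy et al., 2005), or block models (De Santiago et al., 2024). They take the input partitions as given.

Multiplying posterior probabilities is the classical product rule for classifiers (Kittler et al., 1998). It is optimal for independent individuals and conditionally independent views. In a network, the labels are dependent given the data, so that argument does not apply.

### 2.2 Block models for multiview clustering

**Joint inference.** Detection thresholds for sparse multilayer models, with access to all layers, are studied by Chatterjee et al. (2022) and Gong et al. (2026).

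**Late fusion.** The closest work is that of Cohen-Addad et al. (2024), where each view sees a random merger of the $K$ clusters into two groups. They show that $O(\log K)$ views above the Kesten–Stigum threshold suffice for an efficient late fusion algorithm. They also prove a lower bound of order $\log K$ for procedures that use per-view estimates of given quality as black boxes. They leave the exact transition open. Our bounds cover arbitrary summaries and give sharp constants for late fusion.

**Compression.** Retaining information about a hidden variable under a size constraint is the information bottleneck problem (Tishby et al., 1999). Its multi-encoder relative is the CEO problem (Berger et al., 1996). The classical theory concerns memoryless sources. Wafula et al. (2023) compress an SBM in order to reconstruct its edges, and Wu et al. (2021) study local streaming algorithms. For Gaussian regression, OpenAI (2026) bounds the information in a message by its entropy divided by the dimension, up to constants and additive terms. Theorem 3 has a similar form, with $\log N$ in place of the dimension, and is exact.

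### 2.3 Information in a single sparse view

The limiting mutual information is known under convexity conditions (Coja-Oghlan et al., 2018) and for two symmetric blocks (Abbe et al., 2021; Yu and Polyanskiy, 2022). Dominguez and Mourrat (2024) represent it by the Bethe functional for two general blocks, assuming that the limit exists. We need a statement of this kind for arbitrary components, and prove what we need in Appendix A.

That appendix combines several known ideas:

- decorrelation by revealing labels (Montanari, 2008), and the area identity (Méasson et al., 2008);
- interpolation between system sizes (Guerra and Toninelli, 2002; Abbe and Montanari, 2015);
- concentration through weak side observations (Barbier and Panchenko, 2022);
- the cavity step of Aizenman et al. (2003).

The inequality of Appendix B is related in spirit to the entropy inequalities for random graphs of Backhausz and Szegedy (2018) and Backhausz et al. (2021).

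## 3 Sparse mixture of multilayer SBM

**Latent structures.** The labels $Z=(Z_1,\dots,Z_N)$ are independent, with law $\pi$ on $[K]=\{1,\dots,K\}$. Each view $v\in[V]$ belongs to a component $W_v\in[Q]$, drawn independently of $Z$.

**Observations.** Given $Z$ and $W$, the entries $A^v_{ij}$, $i<j$, are independent Bernoulli variables with means $\alpha_{Z_iZ_jW_v}$.

### 3.1 Assumptions

- $\mathcal A1$: $K,Q,V,\pi$ are fixed as $N\to\infty$, every $\pi_k$ is positive, and $\alpha_{kls}=c_{kls}/N$ with fixed $c_{kls}=c_{lks}>0$.
- $\mathcal A2$: Procedures may use $\pi$, $c$ and $W$. All probabilities are conditional on $W$.

Assumption $\mathcal A2$ only strengthens the impossibility statements. When one view is considered, we write $A$ for it and $c$ for the $K\times K$ matrix of its component. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $\|\cdot\|$ is the $\ell^1$ norm.

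### 3.2 Posterior marginals

Symmetries between clusters can make posterior marginals uninformative. We break them by revealing a few labels. Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$, independent of the model. The *anchors* of density $\varepsilon$ are
$$X^\varepsilon=\{(i,Z_i):U_i\le\varepsilon\}.$$
The marginal of node $i$ in the view $A$ is $m_i=\mathbb P(Z_i=\cdot\mid A,X^\varepsilon)$. It belongs to the probability simplex $\Delta_K$.

**Proposition 1.** *Under $\mathcal A1$, for all but countably many $\varepsilon\in(0,1)$, the empirical law of $m_1,\dots,m_N$ converges weakly in probability to a deterministic law $\Lambda^\varepsilon$. As $\varepsilon\downarrow0$ through these values, $\Lambda^\varepsilon$ converges to a law $\Lambda$ on $\Delta_K$ with mean $\pi$.*

*Proof.* See Appendix A.4. ∎

The law $\Lambda$ depends only on $\pi$ and the component. We give no closed form for it in general. Section 6 treats a case where it is known explicitly.

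## 4 Optimal late fusion

A *late fusion procedure* computes a summary $M_v$ from $(A^v,X^{\varepsilon_N})$ for each view. It then computes $\hat Z\in[K]^N$ from $(M_1,\dots,M_V,X^{\varepsilon_N})$. Shared randomness is allowed.

We require each $M_v$ to lie in a set of size $\exp(o(N\log N))$. This covers partitions with $N^{o(1)}$ clusters, their co-membership matrices, and ensembles of $o(\log N)$ partitions with boundedly many clusters. The error is
$$\operatorname{err}(\hat Z)=\min_{\sigma\in S_K}\frac1N\#\{i:\sigma(\hat Z_i)\ne Z_i\}.$$

Let $\Lambda_v$ be the law of Proposition 1 for view $v$. Consider the following *one-node experiment*. Draw $Z_0\sim\pi$ and, given $Z_0=k$, draw independent $p_1,\dots,p_V$ with laws $p(k)\Lambda_v(dp)/\pi_k$. The joint density of $(Z_0,p)$ with respect to counting measure and $\bigotimes_v\Lambda_v$, and the Bayes error, are
$$
s_k(p)=\pi_k\prod_{v=1}^V\frac{p_v(k)}{\pi_k},\qquad
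\mathcal E=1-\int\max_k s_k(p)\prod_v\Lambda_v(dp_v).
$$

For $\eta>0$, fix a quantizer $q:\Delta_K\to\Delta_K$ with finitely many values and $\|q(p)-p\|\le\eta$. We choose it so that the boundaries of its cells are null for every $\Lambda_v$. A generic translate of a grid has this property.

> **Algorithm 1: fusion of marginals**
>
> 1. In each view, compute $m_i^v=\mathbb P(Z_i=\cdot\mid A^v,X^{\varepsilon_N})$.
> 2. Output the partition that puts node $i$ in the cluster named $\hat m_i^v=q(m_i^v)$.
> 3. Set $\hat Z_i=\arg\max_k s_k(\hat m_i^1,\dots,\hat m_i^V)$, breaking ties by a fixed rule.

**Theorem 2.** *Assume $\mathcal A1$ and $\mathcal A2$.*

1. *Let $\varepsilon_N\to0$, the case $\varepsilon_N=0$ included. For every late fusion procedure and every $\delta>0$,*
$$\mathbb P\big(\operatorname{err}(\hat Z)\le\mathcal E-\delta\big)\to0.$$
2. *There is a sequence $\varepsilon_N\to0$ such that, for every $\delta>0$ and every sufficiently small fixed $\eta$, Algorithm 1 satisfies*
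$$\mathbb P\big(\operatorname{err}(\hat Z)\le\mathcal E+\delta\big)\to1.$$

*Proof.* See Appendix C. ∎

The number of clusters in Algorithm 1 does not depend on $N$. Letting it grow like $N^{o(1)}$ therefore gains at most $\delta$ in the limit.

## 5 Information retained by a summary

A *summary* of one view is a discrete, possibly randomized, function $M$ of $(A,X^{\varepsilon_N})$. Its *rate* is $\limsup H(M)/(N\log N)$. A partition with $N^R$ clusters has rate at most $R$.

The information carried by the marginals is
$$I_0=H(\pi)-\int H(p)\,\Lambda(dp).$$

For $p,p'\in\Delta_K$, define a law on pairs of labels by
$$\nu_{p,p'}(k,l)=\frac{p(k)\,c_{kl}\,p'(l)}{p^\top cp'}.$$
It describes two independent labels after an edge has been observed between them. Let $J(p,p')$ be the mutual information between its two coordinates. Finally, set
$$\Gamma(dp,dp')=\tfrac12\,p^\top cp'\,\Lambda(dp)\Lambda(dp').$$
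The mass of $\Gamma$ is $\frac12\pi^\top c\pi$, the limiting number of edges per node.

**Theorem 3.** *Assume $\mathcal A1$ and $\mathcal A2$. For $R\ge0$, let*
$$
\mathcal I(R)=I_0+\min_{\tau\ge0}\Big\{\tau R+\int(J-\tau)_+\,d\Gamma\Big\}.\tag{1}
$$

1. *Let $\varepsilon_N\to0$, the case $\varepsilon_N=0$ included. Every summary of rate at most $R$ satisfies $\limsup I(Z;M)/N\le\mathcal I(R)$.*
2. *For a suitable sequence $\varepsilon_N\to0$, some summary of rate at most $R$ satisfies $I(Z;M)/N\to\mathcal I(R)$.*

*Proof.* See Appendix B. ∎

The minimum in (1) is the integral of $J$ over the portion of $\Gamma$ of mass $R$ on which $J$ is largest. For $R\ge\frac12\pi^\top c\pi$, it is the integral over all of $\Gamma$, and $\mathcal I(R)$ is the information per node in the whole view.

A summary of rate zero thus loses at least $\int J\,d\Gamma$ per node. This loss is positive whenever $c$ has rank at least two. Indeed, an unanchored node of degree $d$ has $m_i(k)\ge e^{-C(1+d)}$, so $\Lambda$ is carried by the interior of the simplex, where $J>0$.

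The proof rests on a counting argument. Given any summary that includes the marginals, only $N^{1+o(1)}$ pairs of labels are noticeably dependent. Confining an edge to these pairs, rather than to all $N^2$ pairs, costs $\log N$. An edge that is not so confined still brings information at least $J$ when it is revealed, and the summary must have lacked that information.

## 6 Views that merge clusters

In the simulations of De Santiago et al. (2024), each component merges some of the consensus clusters. We consider a sparse version with two merged groups. Let $K$ be even and $\pi$ uniform. View $v$ has a map $f_v:[K]\to\{+,-\}$ that takes each value $K/2$ times. Its connectivity is $c_{\rm in}$ when $f_v(k)=f_v(l)$, and $c_{\rm out}$ otherwise.

The marginal of an unanchored node is uniform within each half. We may therefore identify $\Lambda_v$ with the law $\Lambda$ of the symmetric two-block model, and $I_0$ does not depend on $K$.

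This law is known. With anchors, a marginal is asymptotically sandwiched between the root posteriors of a Poisson broadcast tree with and without its distant labels (Mossel et al., 2016; Abbe et al., 2021). These two posteriors have the same limit (Yu and Polyanskiy, 2022). Letting the anchor density decrease to zero, $\Lambda$ is the limiting law of the root posterior given the distant labels. Hence $I_0>0$ exactly when
$$(c_{\rm in}-c_{\rm out})^2>2(c_{\rm in}+c_{\rm out})\tag{2}$$
(Evans et al., 2000).

### 6.1 Number of views

In the next statement, the limit $N\to\infty$ has already been taken.

**Corollary 4.** *Assume (2). Let $K\to\infty$ with $V=\lfloor r\log K\rfloor$ for a fixed $r>0$.*

1. *If $rI_0<1$, then $\mathcal E\to1$ for every choice of balanced maps $f_v$.*
2. *If $rI_0>1$, then $\mathcal E\to0$ in probability for independent uniform balanced maps.*

*Proof.* Put $\iota_k=\sum_v\log\big(2p_v(f_v(k))\big)$, so that $s_k=e^{\iota_k}/K$. By the symmetry of $\Lambda$, the variable $\iota_{Z_0}$ is a sum of $V$ independent, identically distributed terms with mean $I_0$.

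For every $\gamma$, we have $1-\mathcal E\le\mathbb P(\iota_{Z_0}>\gamma)+e^\gamma/K$. Taking $\gamma=V(I_0+\delta)$ with $\delta$ small proves the first claim.

For random maps and $k\ne Z_0$, given $f_v(Z_0)$ and $p_v$, each value of $f_v(k)$ has probability at most $K/(2K-2)$. Markov's inequality gives
$$\mathbb E\,\mathcal E\le\mathbb P(\iota_{Z_0}\le\gamma)+K\Big(\frac K{K-1}\Big)^Ve^{-\gamma}.$$
Take $\gamma=V(I_0-\delta)$. ∎

### 6.2 Weak views

If (2) fails, then $\Lambda$ is a point mass, and
$$\mathcal I(R)=\min\Big\{R,\frac{c_{\rm in}+c_{\rm out}}4\Big\}\Big(\log2-H_{\rm bin}\Big(\frac{c_{\rm out}}{c_{\rm in}+c_{\rm out}}\Big)\Big),$$
where $H_{\rm bin}$ is the binary entropy.

This case shows that Theorem 2 cannot be extended to any positive rate. Take $K=2$ and $c_{\rm in}\ne c_{\rm out}$, so that $\mathcal E=1/2$ for every $V$. At any rate $R>0$, each view can forward a fixed fraction of its edges. For $V$ large, their union satisfies (2), and an error below $1/2$ is attainable (Massoulié, 2014).

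## Conclusion

In a sparse mimi-SBM, late fusion reduces to a latent class problem for a single node, whose observations are the marginals of the views. The remaining information lies in the dependence between adjacent labels. It can only be retained by summaries of size comparable to the graph, and (1) gives the exact exchange rate.

We have not determined the optimal error for a prescribed bounded number of clusters per view, or for summaries of positive rate. It also remains to decide for which parameters the anchors can be removed from the attainability statements.

## References

- E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.
- E. Abbe, A. Montanari. Conditional random fields, planted constraint satisfaction, and entropy concentration. *Theory of Computing*, 2015.
- M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.
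- Á. Backhausz, C. Bordenave, B. Szegedy. Typicality and entropy of processes on infinite trees. arXiv:2102.02653, 2021.
- Á. Backhausz, B. Szegedy. On large girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 2018.
- J. Barbier, D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.
- T. Berger, Z. Zhang, H. Viswanathan. The CEO problem. *IEEE Trans. Inf. Theory*, 1996.
- A. Chatterjee, S. Nandy, R. Sadhu. Detecting planted partition in sparse multi-layer networks. arXiv:2209.07554, 2022.
- V. Cohen-Addad, T. d'Orsi, S. Lattanzi, R. Nasser. Multi-view stochastic block models. *ICML*, 2024.
- A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.
- K. De Santiago, M. Szafranski, C. Ambroise. Mixture of multilayer stochastic block models for multiview clustering. arXiv:2401.04682, 2024.
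- T. Dominguez, J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233, 2024.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.
- F. Guerra, F. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, 2002.
- J. Kittler, M. Hatef, R. Duin, J. Matas. On combining classifiers. *IEEE Trans. PAMI*, 1998.
- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
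- S. Monti, P. Tamayo, J. Mesirov, T. Golub. Consensus clustering. *Machine Learning*, 2003.
- E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.
- A. Strehl, J. Ghosh. Cluster ensembles. *JMLR*, 2002.
- N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton*, 1999.
- A. Topchy, A. Jain, W. Punch. Clustering ensembles: models of consensus and weak partitions. *IEEE Trans. PAMI*, 2005.
- M. Wafula, P. Vippathalla, J. Coon, M.-A. Badiu. Rate-distortion function of the stochastic block model. arXiv:2309.14464, 2023.
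- Y. Wu et al. Streaming belief propagation for community detection. arXiv:2106.04805, 2021.
- Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.

## Appendix A. The posterior of one view

This appendix proves Proposition 1 and bounds the information in a whole view. Throughout the appendices, $N$ is large and $C$ denotes constants that depend only on the fixed model parameters. We write $\phi(x)=x\log x-x+1$.

### A.1 Effect of the anchors

Let $O$ be an observation such that $(Z,O)$ is independent of $(U_i)$. Let $m_i$ and $\mu_{ij}$ be the laws of $Z_i$ and $(Z_i,Z_j)$ given $(O,X^\varepsilon)$. Put
$$u(\varepsilon)=\frac1N\sum_iH(Z_i\mid O,X^\varepsilon),\qquad
\chi(\varepsilon)=\frac1N\sum_{i\ne j}I(Z_i;Z_j\mid O,X^\varepsilon).$$
Note that $u=0$ for $\varepsilon\ge1$. By Pinsker's inequality,
$$\sum_{i\ne j}\mathbb E\|\mu_{ij}-m_i\otimes m_j\|^2\le2N\chi.\tag{3}$$

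**Proposition 5.** *We have $-u'\ge\chi$, and hence $\int_0^1\chi\le\log K$. The function $\varepsilon\mapsto H(Z\mid O,X^\varepsilon)/N$ is convex and $(\log K)$-Lipschitz, with derivative $-u(\varepsilon)/(1-\varepsilon)$.*

*Proof.* Let $S$ be the set of anchored nodes. For any set function $F$,
$$\frac d{d\varepsilon}\mathbb EF(S)=\sum_j\mathbb E[F(S\cup j)-F(S\setminus j)].$$

For $F(S)=H(Z_i\mid O,Z_S)$, the $j$th difference is $-I(Z_i;Z_j\mid O,Z_{S\setminus j})$. This is at most $-I(Z_i;Z_j\mid O,Z_S)$, which proves the first claim.

For $F(S)=H(Z\mid O,Z_S)$, the difference is $-H(Z_j\mid O,Z_{S\setminus j})$. Its mean lies in $[-\log K,0]$, increases with $\varepsilon$, and equals $-H(Z_j\mid O,X^\varepsilon)/(1-\varepsilon)$. ∎

### A.2 Concentration of the marginals

Fix $C_0\ge2$ such that the entries of $c$ lie in $[1/C_0,C_0]$. A *probe* $a$ is a Bernoulli observation $Y_a$ with mean $\lambda_aw_a(Z)$. Its intensity $\lambda_a$ is at most $1/(2C_0)$, and its weight $w_a$ takes values in $[1/C_0,C_0]$. Probes are independent given $Z$.

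A *system* on $N$ nodes consists of:

- the anchors $X^\varepsilon$;
- one probe per pair $i<j$, with weight $c_{z_iz_j}$ and intensity at most $3/N$;
- at most two probes per node, whose weights depend only on the label of that node.

A view is the system with pair intensities $1/N$ and no node probes.

Set $\ell_a(z)=w_a(z)$ if $Y_a=1$, and $\ell_a(z)=(1-\lambda_aw_a(z))/(1-\lambda_a)$ otherwise. Define
$$\mathcal Z=\sum_{z\text{ agreeing with }X^\varepsilon}\ \prod_i\pi_{z_i}\prod_a\ell_a(z).$$
Let $D_\lambda(x)$ be the Kullback–Leibler divergence of $\mathrm{Ber}(\lambda x)$ from $\mathrm{Ber}(\lambda)$. Uniformly for $x\in[1/C_0,C_0]$,
$$D_\lambda(x)=\lambda\phi(x)+O(\lambda^2),\qquad\partial_\lambda D_\lambda(x)=\phi(x)+O(\lambda).$$
Bayes' formula gives
$$H(Z\mid Y,X^\varepsilon)=\mathbb E\log\mathcal Z+NH(\pi)-\sum_a\mathbb ED_{\lambda_a}(w_a(Z)).\tag{4}$$

Write $\langle\cdot\rangle$ for a posterior mean. Adding a probe increases $\log\mathcal Z$ by $\log\langle\ell_a\rangle$, with the bracket taken before the addition. Given the earlier data, this increment has mean $D_{\lambda_a}(\langle w_a\rangle)$ and second moment $O(\lambda_a)$. The probe moves the posterior by $O(\lambda_a)$ in expected total variation. Therefore, with the bracket now taken in the full system,
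$$\partial_{\lambda_a}\mathbb E\log\mathcal Z=\mathbb E\phi(\langle w_a\rangle)+O(\lambda_a).\tag{5}$$

We also have
$$\operatorname{Var}(\log\mathcal Z)\le CN.\tag{6}$$
To see this, write $Y_a=\mathbf 1\{\xi_a\le\lambda_aw_a(Z)\}$ with independent uniform variables $\xi_a$. Resampling $\xi_a$ changes $\log\mathcal Z$ by at most $C$, and does so with probability $O(\lambda_a)$. Resampling $(Z_i,U_i)$ affects only the anchor and the probes at $i$. Since $|\log\ell_a|\le C(Y_a+\lambda_a)$, it changes $\log\mathcal Z$ by at most
$$C\Big(1+\sum_{a\ni i}\mathbf 1\{\xi_a\le C_0\lambda_a\}\Big),$$
which has bounded second moment. The Efron–Stein inequality gives (6).

**Proposition 6.** *Take a system with at most one node probe at each node, and let $m_i$ and $u$ refer to it. Fix $\mathcal N\subseteq[N]$, $w\in[1/C_0,C_0]^K$ and $0<\delta\le1/(2C_0)$. Let $\Xi$ be the increase of $\log\mathcal Z$ when a probe of intensity $\delta$ and weight $w$ is added at every node of $\mathcal N$. Then*
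$$
\mathbb E\Big|\frac1N\sum_{i\in\mathcal N}\phi(w^\top m_i)-\frac{\mathbb E\Xi}{\delta N}\Big|
\le C\Big(\delta+\frac1{\delta\sqrt N}+\sqrt{u(\varepsilon)-u(\varepsilon+C_0\delta)}\Big).\tag{7}
$$

*Proof.* Add the probes one at a time, and let $\tilde m_i$ be the marginal of $i$ just before its probe. Then $\Xi$ equals $\sum_{i\in\mathcal N}D_\delta(w^\top\tilde m_i)$ plus a martingale of variance $O(\delta N)$. By (6), $\mathbb E|\Xi-\mathbb E\Xi|\le C\sqrt N$. It remains to replace $\tilde m_i$ by $m_i$.

The new probes can be simulated from the anchors at densities $\varepsilon$ and $\varepsilon+C_0\delta$. At an already anchored node, the label is known. Any other node becomes anchored with conditional probability $b\ge C_0\delta$. If it does, output $1$ with probability $\delta w(Z_i)/b$. Output $0$ in all other cases.

Data processing and Pinsker's inequality now give
$$\frac1N\sum_{i\in\mathcal N}\mathbb E\|\tilde m_i-m_i\|^2\le2\big(u(\varepsilon)-u(\varepsilon+C_0\delta)\big).$$
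Since $\phi$ is Lipschitz on $[1/C_0,C_0]$, (7) follows. ∎

### A.3 Convergence of the entropy

**Proposition 7.** *Suppose that all pairs have intensity $\lambda_N$, with $N\lambda_N\to1$. Suppose that there are no node probes, or one fixed probe $(\delta,w)$ at every node. Then $F_N(\varepsilon)=N^{-1}\mathbb E\log\mathcal Z$ converges uniformly on $[0,1]$, to a limit that does not depend on $(\lambda_N)$.*

*Proof.* By (5), we may take $\lambda_N=1/N$. Adding a node and adjusting the intensities changes $\mathbb E\log\mathcal Z$ by $O(1)$, and $F_N$ is bounded. Thus
$$|F_{N+1}-F_N|\le C/N.\tag{8}$$

Fix $k\in\{2,3\}$, and split $kN$ nodes into $k$ groups of size $N$. For $t\in[0,1]$, give the pair $(i,j)$ the intensity
$$\frac t{kN}+\frac{1-t}N\mathbf 1\{i,j\text{ in the same group}\}.$$
The quantity $(kN)^{-1}\mathbb E\log\mathcal Z$ equals $F_N$ at $t=0$ and $F_{kN}$ at $t=1$.

Let $L_r$ be the empirical law of the marginals in group $r$, and set
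$$B(L,L')=\iint\phi(p^\top cp')\,L(dp)L'(dp').$$
By (5) and (3), the derivative in $t$ is
$$\frac1{2k^2}\sum_{r,r'}\mathbb E\big[B(L_r,L_{r'})-B(L_r,L_r)\big]+O\big(\sqrt{\chi/N}+1/N\big).$$
Each bracket is bounded in absolute value by
$$\sup_{w'\in[1/C_0,C_0]^K}\Big|\int\phi(w'^\top p)\,(L_{r'}-L_r)(dp)\Big|.\tag{9}$$

Apply Proposition 6 to each group, with test probes of weight $w'$ and intensity $N^{-1/3}$. By symmetry, the centering $\mathbb E\Xi$ is the same for all groups. Since $u$ is monotone and bounded by $\log K$, the right side of (7) has integral $O(N^{-1/6})$ over $\varepsilon$.

Now discretize $w'$ with mesh $\zeta$. The expectation of (9), integrated over $\varepsilon$, is at most $C(\zeta+\zeta^{-K}N^{-1/6})$, uniformly in $t$. Choose $\zeta=N^{-\gamma}$ with $\gamma=1/(6K+6)$, and use $\int\chi\le\log K$. We obtain
$$\|F_{kN}-F_N\|_{L^1[0,1]}\le CN^{-\gamma}.$$

Summing a geometric series extends this bound to $F_{k^jN}$, uniformly in $j$. Given $N$ and $N'$, the ratio $2^jN/(3^{j'}N')$ can be made arbitrarily close to $1$, because $\log2/\log3$ is irrational. With (8), this gives
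$$\|F_N-F_{N'}\|_{L^1[0,1]}\le C(N^{-\gamma}+N'^{-\gamma}).$$
By (4) and Proposition 5, the $F_N$ are uniformly Lipschitz in $\varepsilon$. The convergence is therefore uniform. ∎

### A.4 Proof of Proposition 1

We allow any common pair intensity with $N\lambda_N\to1$. By (4) and Proposition 7,
$$h(\varepsilon)=\lim_N H(Z\mid A,X^\varepsilon)/N$$
exists. It is convex and Lipschitz.

Fix a point $\varepsilon\in(0,1)$ where $h$ is differentiable, which excludes countably many values. Derivatives of convex functions converge at such points, and the one-sided derivatives of $h$ are continuous there. Proposition 5 gives
$$\lim_{\delta\downarrow0}\limsup_N\big(u(\varepsilon)-u(\varepsilon+C_0\delta)\big)=0.$$

Apply (7) with $\mathcal N=[N]$. For fixed $\delta$, the centering $\mathbb E\Xi/(\delta N)$ converges by Proposition 7. Letting $\delta\downarrow0$ shows that $N^{-1}\sum_i\phi(w^\top m_i)$ converges in $L^1$ to a constant, independent of $(\lambda_N)$.

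The functions $p\mapsto\phi(w^\top p)$ span a dense subspace of $C(\Delta_K)$. Indeed, take $w=\mathbf 1+tx$ and differentiate at $t=0$. This puts $(x^\top p)^j$ in the closed span for every $x$ and every $j\ge2$. These powers span all homogeneous polynomials of degree $j$, and hence all polynomials on the simplex. The empirical law therefore converges to a deterministic $\Lambda^\varepsilon$, whose mean is $\pi$.

For a continuous convex function $g$, the integral $\int g\,d\Lambda^\varepsilon$ is nondecreasing in $\varepsilon$, by Jensen's inequality. Differences of such functions are dense in $C(\Delta_K)$, so $\Lambda^\varepsilon$ converges as $\varepsilon\downarrow0$. ∎

Call $\varepsilon_N\to0$ *admissible* if, in every view, the empirical law of the marginals tends to $\Lambda$ in probability and $\chi(\varepsilon_N)=o(\log N)$.

**Proposition 8.** *Every sequence $\varepsilon'_N\to0$ is eventually dominated by an admissible sequence.*

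*Proof.* Fix a bounded metric for weak convergence. In each view, add $\chi(\varepsilon)/\log N$ to the expected distance between the empirical law and $\Lambda$. Sum over the views and average over $\varepsilon\in[1/j,2/j]$. By Propositions 1 and 5, the result tends to zero when $N\to\infty$ and then $j\to\infty$.

Let $j=j(N)$ grow slowly, with $1/j(N)\ge\varepsilon'_N$. Choose $\varepsilon_N$ in the interval at which the sum does not exceed its average. ∎

### A.5 Information in the whole view

**Proposition 9.** $\lim_N I(Z;A)/N\le I_0+\int J\,d\Gamma$.

*Proof.* Put
$$\Phi_0=\sum_{k,l}\pi_k\pi_l\phi(c_{kl}),\qquad
\Phi_1(L)=\int\sum_k\pi_k\phi((cp)_k)\,L(dp).$$
Fix $b\in(0,1)$, and let a bar denote the average over $\varepsilon\in[0,b]$. Let $\bar H(N,\lambda)$ be the average of $H(Z\mid A,X^\varepsilon)$ for $N$ nodes with pair intensity $\lambda$. We pass from $N$ to $N+1$ nodes in two steps.

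First lower the intensity. Use (4), (5) and the mean value theorem, then (3) and the convergence proved in A.4. This gives
$$\bar H\big(N,\tfrac1{N+1}\big)-\bar H\big(N,\tfrac1N\big)\to\tfrac12\big(\Phi_0-\overline{B(\Lambda^\varepsilon,\Lambda^\varepsilon)}\big).$$

Next add node $N+1$ at intensity $\lambda=1/(N+1)$. Write $O$ for the graph and anchors on the first $N$ nodes. By the chain rule, the entropy increases by
$$H(Z_{N+1}\mid A,X^\varepsilon)-I\big(Z_1,\dots,Z_N;(A_{j,N+1})_{j\le N}\mid O,Z_{N+1}\big).$$
The first term tends to $\int H\,d\Lambda^\varepsilon$ for almost every $\varepsilon$. The new entries are independent given the labels. With $m_j$ computed from $O$, the mutual information is therefore at most
$$\sum_{j\le N}\sum_k\pi_k\,\mathbb E\Big[\sum_lm_j(l)D_\lambda(c_{kl})-D_\lambda((cm_j)_k)\Big]\to\Phi_0-\Phi_1(\Lambda^\varepsilon).$$

Add the two steps, take Cesàro means in $N$, and let $b\downarrow0$. We obtain
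$$h(0)\ge\int H\,d\Lambda-\tfrac12\big(\Phi_0+B(\Lambda,\Lambda)-2\Phi_1(\Lambda)\big).\tag{10}$$

Finally, the density of $\nu_{p,p'}$ with respect to the product of its marginals is
$$\psi_{p,p'}(k,l)=\frac{c_{kl}\;p^\top cp'}{(cp')_k\,(cp)_l}.\tag{11}$$
Thus $J=\sum_{k,l}\nu\log\psi$. Expand the logarithm and use $\int p\,d\Lambda=\pi$. This shows that $\int J\,d\Gamma$ is the term subtracted in (10), the affine parts of $\phi$ cancelling. Since $I(Z;A)/N\to H(\pi)-h(0)$, the claim follows. ∎

## Appendix B. Information retained by a summary

This appendix proves Theorem 3. Fix an admissible sequence $\varepsilon_N$, and write $X=X^{\varepsilon_N}$. Fix $\eta>0$ and its quantizer $q$, and let $\hat m=(q(m_i))_i$. Constants $C$ do not depend on $\eta$, while $O(\cdot)$ and $o(\cdot)$ terms may. By positivity of $c$, the functions $\nu$, $\log\psi$ and $J$ are bounded and Lipschitz on $\Delta_K^2$.

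### B.1 Marked edges

For a pair $e=(i,j)$, $i<j$, let $\mu_e^\circ$ be the law of $(Z_i,Z_j)$ given $X$ and all entries of $A$ except $A_{ij}$. Let $p_e,p'_e$ be its marginals. The *mark* of $e$ is $y_e=(q(p_e),q(p'_e))$. Let $\hat\Gamma$ be the image of $\Gamma$ under $(q,q)$.

**Proposition 10.** *For every function $g$ of the mark,*
$$\frac1N\mathbb E\sum_{e\in A}g(y_e)\to\int g\,d\hat\Gamma.$$
*Moreover,*
$$\mathbb E\sum_{e\in A}\|\mu_e-\nu_{y_e}\|\le C\eta N+o(N).$$

*Proof.* Given the other data, $e$ is an edge with probability $N^{-1}\sum_{k,l}c_{kl}\mu_e^\circ(k,l)$. If it is an edge, then $\mu_e$ is proportional to $c_{kl}\mu_e^\circ(k,l)$.

Unconditionally, $\mathbb E\|\mu_e^\circ-\mu_e\|=O(1/N)$. By (3) and exchangeability, $\mathbb E\|\mu^\circ_e-p_e\otimes p'_e\|\to0$. By admissibility and exchangeability, $(p_e,p'_e)$ converges in law to $\Lambda\otimes\Lambda$.

Sum over the $\binom N2$ pairs. The first claim follows because the cell boundaries are null. The second follows because reweighting by $c$ is a Lipschitz map on laws. ∎

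### B.2 Information missing from a summary

Let $g$ be a function from marks to $[0,1]$. Keep each edge $e$ independently with probability $g(y_e)$. List the kept edges in uniformly random order as $e_1,\dots,e_n$, and let $y_t$ be the mark of $e_t$. For a summary $M$, set
$$\mathcal F=(M,\hat m,n,y_1,\dots,y_n).$$

**Proposition 11.** *For every fixed $\tau\ge0$, uniformly over summaries $M$,*
$$I(Z;e_1,\dots,e_n\mid\mathcal F)\ge N\int g\min(J,\tau)\,d\hat\Gamma-\tau\frac{H(M)}{\log N}-C\eta N-o(N).$$

*Proof.* Let $\mathcal F_t=(\mathcal F,e_1,\dots,e_{t-1})$, with $e_t$ a dummy symbol for $t>n$. All these variables are independent of $Z$ given $(A,X)$. The law of $(Z_i,Z_j)$ given $\mathcal F_t$ is therefore $\mu^t_{ij}=\mathbb E[\mu_{ij}\mid\mathcal F_t]$.

**Few pairs are dependent.** Define the $\mathcal F_t$-measurable set
$$\mathcal C_t=\{i<j:\|\mu^t_{ij}-\hat m_i\otimes\hat m_j\|>3\eta\}.$$
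We always have $\|\hat m_i\otimes\hat m_j-m_i\otimes m_j\|\le2\eta$. Every pair in $\mathcal C_t$ thus satisfies
$$\mathbb E\big[\|\mu_{ij}-m_i\otimes m_j\|\mid\mathcal F_t\big]>\eta.$$
Jensen's inequality and (3) give
$$\mathbb E|\mathcal C_t|\le N\chi/\eta^2.\tag{12}$$

**Few edges fall on these pairs.** We use the inequality $x\log(\mathrm eN/x)\le N$, valid for $x\ge0$. It gives $\log n!\ge n\log N-N$. With subadditivity of entropy, it also shows that any random set $G$ of pairs satisfies
$$H(G)\le\mathbb E|G|\,\log\frac{\mathrm eN^2}{\mathbb E|G|}\le\mathbb E|G|\log N+N.\tag{13}$$

On the other hand, $H(A)\ge H(A\mid Z)\ge\mathbb E|A|\log N-CN$. Applying (13) to the discarded edges shows that the set of kept edges has entropy at least $\mathbb En\log N-CN$. Ordering it adds $\mathbb E\log n!$. Since $H(\mathcal F)\le H(M)+O(N)$,
$$\sum_tH(e_t\mid\mathcal F_t)\ge2\,\mathbb En\log N-H(M)-O(N).\tag{14}$$

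Let $\beta_t=\mathbb P(e_t\in\mathcal C_t\mid\mathcal F_t)$. On $\{t\le n\}$, the conditional law of $e_t$ has entropy at most
$$\log2+\beta_t\log(N+|\mathcal C_t|)+2(1-\beta_t)\log N
\le(2-\beta_t)\log N+\log2+\sqrt{|\mathcal C_t|/N}.$$
The variable $n$ is dominated by a binomial variable of mean $O(N)$, so $\sum_t\sqrt{\mathbb P(n\ge t)}=O(N)$. By (12) and the Cauchy–Schwarz inequality, the square roots contribute $O(N\sqrt\chi)=o(N\log N)$ in total. Comparing with (14),
$$\sum_t\mathbb P(t\le n,\ e_t\in\mathcal C_t)\le\frac{H(M)}{\log N}+o(N).\tag{15}$$

**Each other edge brings its information $J$.** We use the variational bound (Nguyen et al., 2010)
$$\mathrm{KL}(P\|P')\ge\mathbb E_PT-\mathbb E_{P'}(\exp T-1),$$
valid for bounded $T$. Let $P$ be the law of $(\mathcal F_t,e_t,Z)$. Let $P'$ have the same marginals for $(\mathcal F_t,e_t)$ and $(\mathcal F_t,Z)$, with $e_t$ and $Z$ independent given $\mathcal F_t$. The divergence is then $I(Z;e_t\mid\mathcal F_t)$.

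Put
$$\theta_t=\mathbf 1\{t\le n,\ e_t\notin\mathcal C_t\},\qquad T=\theta_t\log\psi_{y_t}(Z_{e_t}),$$
where $Z_{e_t}$ is the pair of labels at the ends of $e_t$. For $t\le n$, let $r_t=\|\mu_{e_t}-\nu_{y_t}\|$.

Conditioning on $(A,X,\mathcal F_t,e_t)$ gives
$$\mathbb E_PT\ge\mathbb E\big[\theta_t(J(y_t)-Cr_t)\big].$$

Under $P'$, given $\mathcal F_t$ and $e_t=(i,j)$, the labels $(Z_i,Z_j)$ have law $\mu_{ij}^t$. Hence
$$\mathbb E_{P'}(\exp T-1)=\mathbb E\Big[\theta_t\Big(\sum_{k,l}\mu^t_{e_t}(k,l)\psi_{y_t}(k,l)-1\Big)\Big].$$
If $\theta_t=1$, then $\mu^t_{e_t}$ is within $5\eta$ of $m_i\otimes m_j$. The latter is within $2r_t$ of the product of the marginals of $\nu_{y_t}$. By (11), $\psi_{y_t}$ has mean exactly $1$ under that product. The last display is therefore at most $C\,\mathbb E[\theta_t(\eta+r_t)]$, and
$$I(Z;e_t\mid\mathcal F_t)\ge\mathbb E\big[\theta_t(J(y_t)-C\eta-Cr_t)\big].$$

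For $t\le n$, we have $\theta_tJ(y_t)\ge\min(J(y_t),\tau)-\tau\mathbf 1\{e_t\in\mathcal C_t\}$. Sum over $t$, and apply the chain rule, (15) and Proposition 10. ∎

### B.3 Upper bound in Theorem 3

By Proposition 8, we may assume that the anchor density is admissible, because sparser anchors can be obtained by random thinning.

Take $g=1$. Data processing gives
$$I(Z;M)+I(Z;e_1,\dots,e_n\mid\mathcal F)\le I(Z;A,X)\le I(Z;A)+\varepsilon_NN\log K.$$
Propositions 9 and 11, with the Lipschitz continuity of $J$, yield
$$\limsup\frac{I(Z;M)}N\le I_0+\int(J-\tau)_+\,d\Gamma+\tau R+C\eta.$$
Let $\eta\downarrow0$, and minimize over $\tau$. ∎

### B.4 Attainability in Theorem 3

The vector $\mathbb E[m_i\mid\hat m_i]$ is within $2\eta$ of $m_i$. Let $\omega(\eta)$ be the modulus of continuity of $H$ on $\Delta_K$ at distance $2\eta$. Since the labels are independent,
$$I(Z;\hat m)\ge\sum_iI(Z_i;\hat m_i)\ge N(I_0-\omega(\eta))-o(N).\tag{16}$$

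Choose $g$ to maximize $\int gJ\,d\hat\Gamma$ subject to $\int g\,d\hat\Gamma\le R$. The maximum is reached by taking marks in decreasing order of $J$. Its value is
$$\min_{\tau\ge0}\Big\{\tau R+\int(J-\tau)_+\,d\hat\Gamma\Big\}\ge\mathcal I(R)-I_0-C\eta.$$

Let $M^*$ consist of $\hat m$ and the unordered set of kept edges with their marks. By (13) and Proposition 10, its rate is at most $R$.

Apply Proposition 11 with a constant $M$ and $\tau=\max J$. The variables $(\mathcal F,e_1,\dots,e_n)$ are obtained from $M^*$ by random ordering. Therefore
$$I(Z;M^*)\ge I(Z;\hat m)+I(Z;e_1,\dots,e_n\mid\mathcal F)\ge N\big(\mathcal I(R)-\omega(\eta)-C\eta\big)-o(N).$$
Letting $\eta$ tend to zero slowly enough with $N$ preserves the rate and proves the claim. ∎

## Appendix C. Optimal late fusion

This appendix proves Theorem 2. Fix an admissible sequence of anchor densities. For the lower bound, choose it to dominate the density used by the procedure, and let $X$ record both nested sets of anchors. Recording the smaller set does not change any posterior, and $H(X)=o(N)$.

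Write $\hat m_i=(\hat m_i^1,\dots,\hat m_i^V)$ and $\hat m=(\hat m_i)_i$. Let $\mathsf T$ be the empirical law of the pairs $(Z_i,\hat m_i)$.

### C.1 Joint law of the marginals

**Proposition 12.** *The law $\mathsf T$ converges in probability to the law of $(Z_0,q(p_1),\dots,q(p_V))$ in the one-node experiment.*

*Proof.* Fix $v$. Given $(A^v,X)$, the frequency of $\{Z_i=k,\ \hat m_i^v=y\}$ has mean
$$\frac1N\sum_im_i^v(k)\mathbf 1\{\hat m_i^v=y\}.$$
This converges in probability to $\int p(k)\mathbf 1\{q(p)=y\}\Lambda_v(dp)$. By (3), the conditional variance has expectation at most $1/N+\sqrt{2\chi/N}$. This proves the claim for one view.

Given $(Z,X)$, the vectors $\hat m^v$ are independent. The law of each is invariant under permutations of the unanchored nodes within a cluster. Within each cluster, the sets $\{i\text{ unanchored}:\hat m_i^v=y_v\}$, $v\in[V]$, are thus independent uniform subsets, given their sizes. By the hypergeometric variance bound, the density of their intersection differs from the product of their densities by $o(1)$ in probability. ∎

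### C.2 Attainability

By Proposition 12, the fraction of nodes that Algorithm 1 labels correctly converges in probability to
$$\int s_{\hat k(p)}(p)\prod_v\Lambda_v(dp_v),$$
where $\hat k(p)$ maximizes $s_k(q(p_1),\dots,q(p_V))$. Each $s_k$ is Lipschitz, so this limit is at least $1-\mathcal E-C\eta$. ∎

### C.3 Lower bound

Let $E=\{\operatorname{err}(\hat Z)\le\mathcal E-\delta\}$. For each $N$, fix the auxiliary randomness at a value that does not decrease $\mathbb P(E)$. The procedure is then deterministic. Write $M=(M_1,\dots,M_V)$.

**The summaries add little to the marginals.** The triple $(M_v,\hat m^v,X)$ is a summary of rate zero. Theorem 3, in which $\mathcal I(0)=I_0$, and (16) give
$$I(Z;M_v\mid\hat m^v,X)\le N\omega(\eta)+o(N).$$
The pairs $(M_v,\hat m^v)$ are independent given $(Z,X)$. Hence
$$
\begin{aligned}
I(Z;M\mid\hat m,X)&\le\sum_v\big[H(M_v\mid\hat m^v,X)-H(M_v\mid Z,\hat m^v,X)\big]\\
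&\le VN\omega(\eta)+o(N).
\end{aligned}\tag{17}
$$

**Given the marginals, the labels are nearly independent.** Let $\mathcal G=(\hat m,\mathsf T)$. The pairs $(Z_i,\hat m_i)$ are exchangeable. Given $\mathcal G$, the vector $Z$ is therefore uniform among labelings that have joint empirical law $\mathsf T$ with $\hat m$. In particular, $\mathbb P(Z_i=k\mid\mathcal G)=\mathsf T(k\mid\hat m_i)$. Stirling's formula gives
$$H(Z\mid\mathcal G)\ge\sum_iH(Z_i\mid\mathcal G)-O(\log N).\tag{18}$$

**From information to error.** Let $\sigma$ attain the minimum in $\operatorname{err}(\hat Z)$, and set $\mathcal G'=(\mathcal G,M,X,\sigma,\mathbf 1_E)$. The variables $X,\mathsf T,\sigma,\mathbf 1_E$ have total entropy $o(N)$. By (17) and (18),
$$
\begin{aligned}
\sum_iH(Z_i\mid\mathcal G')\ge H(Z\mid\mathcal G')&\ge H(Z\mid\hat m)-VN\omega(\eta)-o(N)\\
&\ge\sum_iH(Z_i\mid\mathcal G)-VN\omega(\eta)-o(N).
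\end{aligned}
$$
Pinsker's inequality then gives
$$\frac1N\sum_i\mathbb E\big\|\mathbb P(Z_i=\cdot\mid\mathcal G')-\mathbb P(Z_i=\cdot\mid\mathcal G)\big\|\le\sqrt{2V\omega(\eta)}+o(1).$$

Both $E$ and $\sigma(\hat Z_i)$ are determined by $\mathcal G'$. Consequently,
$$
\begin{aligned}
(1-\mathcal E+\delta)\,\mathbb P(E)&\le\mathbb E\Big[\mathbf 1_E\,\frac1N\sum_i\mathbf 1\{Z_i=\sigma(\hat Z_i)\}\Big]\\
&\le\mathbb E\Big[\mathbf 1_E\sum_y\max_k\mathsf T(k,y)\Big]+\sqrt{2V\omega(\eta)}+o(1).
\end{aligned}
$$
By Proposition 12, $\sum_y\max_k\mathsf T(k,y)$ converges in probability to the Bayes accuracy of the quantized one-node experiment. That accuracy is at most $1-\mathcal E$. Thus
$$\delta\limsup_N\mathbb P(E)\le\sqrt{2V\omega(\eta)}.$$
Letting $\eta\downarrow0$ completes the proof. ∎
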